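# Generic uniqueness of tensor decompositions with sparse or banded matrix factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The factor matrices of a multilinear model often vanish outside a known pattern. The model then has too few parameters for the usual dimension counts, and its decomposition need not be the shortest one. We consider complex tensors of order $d\ge3$ and dimension $n$, whose factors are generic subject to arbitrary zero patterns with at least $w$ free entries per column and at most $\rho$ per row. We prove that if $\rho\le c\,w^{d-1}/(\log n)^{d-2}$, where $c>0$ depends only on $d$, then rank and border rank equal the number $R$ of columns. Moreover, no other decomposition into $R$ terms exists, structured or not. For generic banded factors of bandwidth $w$, this reaches $R$ of order $n(w/\log n)^{d-2}$, which is optimal up to the logarithmic factor.

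## 1. MOTIVATION

Comon, Sørensen and Tsigaridas [1] compute tensor decompositions whose factor matrices lie in known linear spaces, such as banded, triangular or Toeplitz matrices. They take the number $R$ of structured terms to be the rank of the tensor, and work with an unfolding of rank $R$. For $n\times n\times n$ tensors, this confines $R$ to at most $n$. For larger $R$, a question precedes any algorithm: is the structured decomposition still the canonical one?

Two kinds of answers are available at order 3. Deterministic criteria apply to structured factors, but Kruskal's [2] and successors such as [3, 4] reach only $R=O(n)$, and lower bounds from linear flattenings provably stop at that order [5]. Generic results reach $R$ of order $n^2$ [6, 7], but for unconstrained factors. A generic projection of each mode onto $w$ coordinates makes columns with $w$ free entries unconstrained, so these results transfer to sparse factors for $R=O(w^2)$. Conditions tailored to banded and block-Hankel factors are developed in [8, 9].

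Theorem 5 below reaches $R$ of order $nw/\log n$ for every zero pattern with $w$ free entries per column and evenly filled rows. For $w=\sqrt n$, the range thus grows from $O(n)$ to order $n^{3/2}/\log n$. The patterns of the factors may be unrelated, and competing decompositions are unconstrained. Block-diagonal factors give a case of Strassen's direct sum problem. Additivity fails in general for border rank [10] and for rank [11]. Rank additivity for generic cubical summands is the subject of [12].

The proof differentiates a competing decomposition, as in Terracini's lemma, and compares the sizes of the resulting ideals, as in the method of shifted partial derivatives [13]. Size is measured by the Hilbert series at a real point, and its lower bound is the elementary estimate behind Fröberg's inequality [14]. The main work is to construct sparse factors that attain this bound with an error smaller than the contribution of one term. For this we borrow a closure argument of Alekhnovich and Razborov [15] and a cluster argument of Aizenman and Lebowitz [16].

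## 2. NOTATION

Tensors have order $d\ge3$ and all dimensions equal to $n\ge3$. Smaller dimensions are covered by padding with zeros. The border rank of $T$ is the least $R$ such that $T$ is a limit of tensors of rank at most $R$. Logarithms are natural.

Attach $n$ variables to each mode, and let $S$ be the polynomial ring in these $dn$ variables, over $\mathbb C$ or an extension field. Vectors become linear forms, and a decomposition with $n\times R$ factors $\mathbf A_1,\dots,\mathbf A_d$ reads
$$T=\sum_{r=1}^R a_{r1}a_{r2}\cdots a_{rd}.\tag{1}$$
By *column* $r$ we mean the $d$ forms $a_{rk}$. For a set $Z$ of columns, put
$$p_{rk}=\prod_{l\ne k}a_{rl},\qquad J_r=(p_{r1},\dots,p_{rd}),\qquad J_Z=\sum_{r\in Z}J_r .$$
The sum over all columns is denoted $J$.

Fix $0<t<1$. For a homogeneous ideal $I$, define
$$P(I)=(1-t)^{dn}\sum_{m\ge0}\dim(S/I)_m\,t^m .$$
Fix also a monomial order. A monomial is *standard* for $I$ if it is not the leading monomial of an element of $I$. Draw a monomial $\mu$ with probability $(1-t)^{dn}t^{\deg\mu}$. Its exponents are independent, each variable divides it with probability $t$, and
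$$P(I)=\Pr[\mu\text{ is standard for }I].$$
Being standard is a decreasing event, which depends only on the variables occurring in the generators. If $I$ and $I'$ are generated in disjoint variables, a monomial is standard for $I+I'$ exactly when it is standard for both.

We use three results on functions of independent random variables.

- **Harris's inequality** [17]. Two decreasing functions are nonnegatively correlated. An increasing and a decreasing function are nonpositively correlated.
- **Finner's inequality** [18]. If each variable occurs in at most $\rho$ of the functions $f_i\ge0$, then $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^\rho)^{1/\rho}$.
- **The local lemma** [19]. Write $E\sim E'$ if two events involve a common variable. Suppose that the bad events have weights $y(E)\in[0,1)$ with $\Pr E\le y(E)\prod_{E'\sim E}(1-y(E'))$. Then with positive probability none occurs. Conditioning on this multiplies the probability of any event $F$ by at most $\prod_{E\sim F}(1-y(E))^{-1}$. Both products run over bad events.

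## 3. STRUCTURED AND CANONICAL DECOMPOSITIONS

**Definition 1** Decomposition (1) is *canonical* if its terms are nonzero and, up to their order, it is the only expression of $T$ as a sum of at most $R$ rank-1 tensors.

**Definition 2** A *structure* is a linear space $\mathcal L$ of tuples $(\mathbf A_1,\dots,\mathbf A_d)$. A property holds *generically* if it holds outside a proper algebraic subset of $\mathcal L$. A *$(w,\rho)$-pattern* is a set of positions in an $n\times R$ matrix, with at least $w$ in every column and at most $\rho$ in every row, where $w,\rho$ are positive integers.

**Lemma 3** *Let $I,I'$ be homogeneous ideals.*

*(a) $P$ decreases under inclusion, and $P(I)+P(I')=P(I+I')+P(I\cap I')$.*

*(b) $P(I+I')\ge P(I)P(I')$.*

*(c) Specializing the coefficients of the generators of $I$ cannot decrease $P(I)$.*

*(d) If all the $a_{rk}$ are nonzero, then*
$$P(J_r)=\varphi:=1-dt^{d-1}+(d-1)t^d\le1-t^{d-1}.$$
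*Moreover $P(J_Z)\ge\varphi^{|Z|}$, with equality if the forms of $Z$ are linearly independent.*

*Proof.* Part (a) holds degree by degree. So does (c), since the rank of a matrix cannot grow under specialization.

For (b), the ring $S/(I+I')$ is the quotient of $S/I\otimes S/I'$ by the $dn$ linear forms $x\otimes1-1\otimes x$. Dividing a graded ring $Q$ by a linear form leaves dimension at least $\dim Q_m-\dim Q_{m-1}$ in degree $m$. Each division therefore multiplies the Hilbert series at $t$ by at least $1-t$.

For (d), take the forms as variables. Then $\varphi$ is the probability that at most $d-2$ of $d$ given variables divide $\mu$. Apply (b) for the inequality, and independence for the equality. ∎

Let $\theta$ be linear coordinates on $\mathcal L$, and let $\Lambda$ be the ideal generated by the forms $\partial T/\partial\theta_i$. The product rule gives $\Lambda\subset J$. The following criterion applies to any structure, and requires only one point of it.

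**Proposition 4** *Let $\theta^*\in\mathcal L$ have all $a_{rk}\ne0$, and denote its ideals by a star. Assume that:*

*(i) the sum $\sum_r(J_r^*)_m$ is direct for $m=d-1$ and $m=d$;*

*(ii) for some $t$, every form $q\notin J^*$ of degree $d-1$ satisfies*
$$P(\Lambda^*)+P(J^*+(q))<2\varphi^R .$$

*Then, generically in $\mathcal L$, decomposition (1) is canonical and $T$ has border rank $R$.*

*Proof.* Both conclusions are constructible conditions. It thus suffices to prove them for the tensor $T(\theta)$ over the algebraic closure $K$ of $\mathbb C(\theta)$. The derivations $\partial/\partial\theta_i$ extend to $K$. Property (i) holds over $K$ too, because each summand has constant dimension and the dimension of the sum cannot grow under specialization.

*Border rank.* Let $q$ be the $(d-1)$th power of a variable, so that $q\notin J^*$. Lemma 3 gives $P(J^*+(q))\ge\varphi^R(1-t^{d-1})$. Hence (ii) implies
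$$P(\Lambda^*)<\varphi^R(1+t^{d-1})\le\varphi^{R-1}.$$
If $T$ had border rank less than $R$, then $T+\varepsilon T'$ would be a sum of at most $R-1$ rank-1 tensors over $K(\varepsilon)$, for some $T'$ with coefficients in $K[\varepsilon]$ [20, Thm. 20.24]. The ideal $J'$ of this decomposition would contain the $\theta$-derivatives of $T+\varepsilon T'$. Setting $\varepsilon=0$ and then $\theta=\theta^*$ would give $P(\Lambda^*)\ge P(J')\ge\varphi^{R-1}$, a contradiction.

*Uniqueness.* Let $J'$ now be the ideal of any decomposition of $T$ over $K$ with at most $R$ terms. Differentiation gives $\Lambda\subset J\cap J'$. We claim that $J'\subset J$.

Otherwise, $J+J'$ contains a form $q\notin J$ of degree $d-1$. By (i), there are $dR$ monomials on which the coefficients of the $p^*_{rk}$ form an invertible matrix. After subtracting an element of $J$, we may assume that $q$ involves none of these monomials.

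By Chevalley's extension theorem, evaluation at $\theta^*$ extends to a homomorphism from a valuation ring of $K$ to $\mathbb C$. Divide $q$ by a coefficient of least valuation, and let $q^*$ be its image. This form is nonzero and avoids the same monomials, so $q^*\notin J^*$. Lemma 3 now gives
$$2\varphi^R\le P(J)+P(J')=P(J\cap J')+P(J+J')\le P(\Lambda^*)+P(J^*+(q^*)).$$
This contradicts (ii), and proves the claim.

Let $b_1\cdots b_d$ be a term of the second decomposition. By the claim and the grading by modes, $\prod_{l\ne k}b_l=\sum_r\lambda_{rk}p_{rk}$ for some scalars $\lambda_{rk}$. Thus $b_1\cdots b_d=\sum_r\lambda_{rk}b_kp_{rk}$ for every $k$. By (i), the form $\lambda_{rk}b_kp_{rk}$ does not depend on $k$. Choosing $r$ with $\lambda_{r1}\ne0$, we find that every $b_k$ is proportional to $a_{rk}$.

So each term of the second decomposition is a multiple of a term of (1). The latter are linearly independent by (i), hence the decompositions coincide. ∎

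## 4. SPARSE FACTORS

**Theorem 5** *For every $d\ge3$ there is $c>0$ with the following property. Let $\Omega_1,\dots,\Omega_d$ be $(w,\rho)$-patterns of size $n\times R$, with*
$$\rho\le c\,\frac{w^{d-1}}{(\log n)^{d-2}}.\tag{2}$$
*Let $\mathcal L$ be any structure containing all tuples in which each $\mathbf A_k$ vanishes outside $\Omega_k$. Then, generically in $\mathcal L$, decomposition (1) is canonical, and $T$ has rank and border rank $R$.*

If $\rho\le w$, Hall's theorem shows that generic factors have full column rank. An unfolding then has rank $R$, and uniqueness is classical [2]. We assume from now on that $\rho>w$, and construct a point satisfying Proposition 4.

### 4.1. A very sparse point

Delete positions so that each form $a_{rk}$ has exactly $w$ *allowed* variables. Put
$$L=\lceil\log n\rceil,\qquad t=BL/w,\qquad D=d^2 .$$
The constant $B\ge1$ is large in terms of $d$, and $c$ is then small in terms of $d$ and $B$. By (2) and $\rho>w$,
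$$t\ \text{ and }\ (\rho/w)\,t^{d-2}\ \text{ tend to $0$ with $c$, uniformly in } n,w,\rho.\tag{3}$$
Also $t\ge1/n\ge e^{-L}$ and $R\le n\rho/w\le e^{dL}$.

Split the variables into *active* and *passive* ones, so that every form has at least $w/4$ allowed variables of each kind. This is possible because a random split fails with probability at most $2dRe^{-w/8}<1$.

Give each form $d$ *slots*, so that each column has $D$ slots. Each slot will hold an allowed active variable, repetitions being permitted. The form $a^*_{rk}$ is a generic linear combination of the variables in its slots. This defines $\theta^*\in\mathcal L$. Two columns are *adjacent* if they share a variable, and connectedness refers to this relation.

Let $V$ be a set of variables and $M$ a set of *marked* columns. A set of columns is *$(V,M)$-live* if it can be ordered so that each unmarked column has at least $d-1$ forms containing a variable of $V$ or of an earlier column. Liveness is increasing in $V$ and $M$. Unions and connected components of live sets are live. In particular, every set $Z$ has a largest live subset $Z^\circ$.

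Let $\chi_Z(\mu)$ be the indicator that $\mu$ is standard for $J_Z^*$. For a function $g$ of sets, write $\hat g(Y)=\sum_{X\subset Y}(-1)^{|Y\setminus X|}g(X)$, so that $g(Z)=\sum_{Y\subset Z}\hat g(Y)$.

**Lemma 6** *Let $V$ be the set of variables dividing $\mu$, and put $g(Z)=\chi_Z(\mu)\,2^{|Z\cap M|}$. Then $g(Z)=g(Z^\circ)$, and $\hat g(Y)=0$ unless $Y$ is $(V,M)$-live.*

*Proof.* All marked columns of $Z$ lie in $Z^\circ$. Set to zero every variable that is neither in $V$ nor in a column of $Z^\circ$. By maximality, this kills at least two forms of each $r\in Z\setminus Z^\circ$, hence all its $p^*_{rk}$. It fixes $\mu$ and the generators of $J^*_{Z^\circ}$. An element of $J_Z^*$ with leading monomial $\mu$ thus becomes an element of $J^*_{Z^\circ}$ with leading monomial $\mu$. This proves the first claim.

If $r\in Y\setminus Y^\circ$, then $(X\cup\{r\})^\circ=X^\circ$ for all $X\subset Y$. The terms of $\hat g(Y)$ then cancel in pairs. ∎

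Let $N(V,M)$ count the connected sets $Y$, with $L\le|Y|\le DL$, that are $(V\cup V_0,M)$-live for some set $V_0$ of at most $d$ variables. It is increasing in $V$ and $M$. For any such $V_0$,
$$\text{a connected $(V\cup V_0,M)$-live set of size}\ge L\text{ forces } N(V,M)\ge1.\tag{4}$$
Indeed, add its columns in their live order. Each new column joins at most $D$ components, so the first component to reach size $L$ has size at most $DL$.

Let $\mathbb E'$ denote expectation when each variable lies in $V$ with probability $2t$, and each column lies in $M$ with probability $4dt^{d-1}$, all independently.

**Lemma 7** *The slots can be filled so that:*

*(a) the forms of any set of fewer than $L$ columns are linearly independent;*

*(b) $\mathbb E'N\le e^{-BL}$.*

*Proof.* Fill the slots independently and uniformly, and draw $V,M$ as above. Read the slots of a set $Y$ of $\ell$ columns in some order. Call a slot *stale* if its variable is in $V$ or has already been read. The number $u(Y)$ of stale slots is $D\ell$ minus the number of distinct variables of $Y$ outside $V$, so it does not depend on the order.

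Put $\tau=(4D^2+2)t$, which is at most 1 by (3). We claim that for a fixed column $r$, any $\ell\le DL$ and any integer $s$,
$$\mathbb E\,\#\{Y\ni r\text{ connected}:\ |Y|=\ell,\ u(Y)\ge\ell-1+s\}\le C^\ell(\rho/w)^{\ell-1}\tau^s,\tag{5}$$
where $C$ depends only on $d$. It suffices to treat $s\ge0$.

Describe $Y$ by a spanning tree rooted at $r$. Fix the shape of the tree, a pair of slots holding the same variable for each edge, and $s$ further slots required to be stale. There are at most $4^\ell D^{2\ell}2^{D\ell}$ such choices. Reveal the columns from the root down, reading first in each the slot linked to its parent. Reveal membership in $V$ as variables appear.

Given the past, at most $\rho$ columns allow the parent's variable. Each has that variable in its linked slot with probability at most $4/w$. Each of the $s$ further slots is stale with conditional probability at most $4D\ell/w+2t\le\tau$. This proves (5). Put $\beta=C(\rho/w)\tau^{d-2}$, which tends to 0 with $c$.

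For $\ell=|Y|<L$, let $E_Y$ be the bad event that $Y$ is connected and has at least $(d-1)\ell+1$ slots repeating an earlier one. By (5), the probabilities of these events, summed over $Y\ni r$ of size $\ell$, total at most $\beta^\ell$. The weights $y(E_Y)=2^{|Y|}\Pr E_Y$ therefore sum to at most $1/2$ over all $Y\ni r$. For any set $X$ of columns, this gives
$$\prod_{Y\cap X\ne\emptyset}(1-y(E_Y))\ge2^{-|X|}.$$
By the local lemma, we may condition on no bad event occurring. This costs a factor of at most $2^\ell$ on events involving the slots of $\ell$ columns.

Under this conditioning, (a) holds. Otherwise, by Hall's theorem, some $\ell<L$ forms of one mode would involve fewer than $\ell$ variables. A minimal such family is connected and has at least $d\ell-(\ell-1)$ repeated slots, which is a bad event.

For (b), let $Y$ be counted by $N$, with $\ell$ columns of which $j$ are marked. Its live order shows that
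$$u(Y)\ge(d-1)(\ell-j)-d .$$
So (5) applies with $s=(d-2)\ell-(d-1)(j+1)$. The marks are independent of the slots and of $V$, and $j$ marks have probability at most $\binom\ell j\tau^{(d-1)j}$. Summing over $j$, $\ell$ and the root, the conditional expectation of $N$ is at most
$$R\,\tau^{-(d-1)}\sum_{\ell\ge L}(4\beta)^\ell\le e^{2dL}\sum_{\ell\ge L}(4\beta)^\ell\le e^{-BL}$$
for small $c$. Some filling without bad events therefore satisfies (b). ∎

We fix such a filling.

### 4.2. Verification of the criterion

**Lemma 8** *Condition (i) of Proposition 4 holds.*

*Proof.* Let $m\le d$, and put $h(Z)=\dim(J_Z^*)_m=\sum_{\deg\mu=m}(1-\chi_Z(\mu))$. It suffices to show that $\hat h(Y)=0$ whenever $|Y|\ge2$, since $h$ is then additive.

By Lemma 6 with $M=\emptyset$, we may assume that $Y$ is live for the variables of some monomial $\mu$ of degree $m$. Each component of $Y$ contains at least $d-1$ of these variables. As $2(d-1)>d$, the set $Y$ is connected. Lemma 7(b) gives $N(\emptyset,\emptyset)=0$, so $|Y|<L$ by (4).

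By Lemma 7(a), a change of variables turns the $J_r^*$, $r\in Y$, into monomial ideals in disjoint variables. A monomial lying in two of them has degree at least $2(d-1)>m$. Hence $h$ is additive on subsets of $Y$, and $\hat h(Y)=0$. ∎

**Lemma 9** *We have $P(J^*)\le P(\Lambda^*)\le\varphi^R(1+e^{-3d^3L})$.*

*Proof.* The first inequality follows from $\Lambda^*\subset J^*$. For the second, we bound $P(J^*)$ and then compare the two ideals.

*Step 1: the ideal $J^*$.* Put $G(Z)=P(J_Z^*)/\varphi^{|Z|}$. By Lemmas 3 and 7(a), $G$ is increasing and equals 1 on sets of size less than $L$.

Draw $\mu$ as in Section 2, and let $V$ be its set of variables. Independently, mark each column with probability $\gamma=1/\varphi-1\le2dt^{d-1}$. The function $g$ of Lemma 6 then satisfies $\mathbb Eg(Z)=G(Z)$.

For every nonnegative increasing function $f(V,M)$ and every set $W$ of columns,
$$\mathbb E[f\,g(W)]\le G(W)\,\mathbb E'f .\tag{6}$$
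Indeed, after normalization, the weight $2^{|W\cap M|}$ raises the marking probability within $W$ to $2\gamma/(1+\gamma)\le4dt^{d-1}$. The factor $\chi_W(\mu)$ is decreasing, so Harris's inequality separates it from $f$.

Both $g$ and $\hat g$ are multiplicative over sets with disjoint variables. For $r\notin Z$, group the subsets of $Z\cup\{r\}$ containing $r$ according to the component $Y$ of $r$. This gives
$$g(Z\cup\{r\})-g(Z)=\sum_{Y}\hat g(Y)\,g(Z_Y).\tag{7}$$
Here $Y$ runs over connected subsets of $Z\cup\{r\}$ containing $r$, and $Z_Y$ consists of the columns of $Z$ sharing no variable with $Y$.

The two factors in each term are independent. If $|Y|<L$, then $\mathbb E\hat g(Y)=\hat G(Y)=0$. Hence $G(Z\cup\{r\})-G(Z)=\mathbb EF$, where $F$ is the sum of the terms with $|Y|\ge L$.

By Lemma 6 and (4), $F=0$ unless $N\ge1$. We also have $g(Z\cup\{r\})\le2g(Z)$ and $|\hat g(Y)|\le3^{|Y|}$. Subtracting the small terms from the left side of (7) therefore yields
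$$F\le\mathbf 1_{N\ge1}\Big(g(Z)+3^L\sum_{|Y|<L}\mathbf 1_{Y\text{ live}}\;g(Z_Y)\Big).\tag{8}$$

When $N\ge1$, at most $4^LN$ live sets occur in this sum. This is clear if their union has fewer than $L$ columns. Otherwise, each extends by successive unions to a connected live set of size between $L$ and $2L$. Such a set is counted by $N$ and has at most $4^L$ subsets.

Apply (6) to each term of (8), and use $G(Z_Y)\le G(Z)$ and Lemma 7(b). We obtain
$$G(Z\cup\{r\})\le G(Z)\,(1+2\cdot12^Le^{-BL}).$$
Adding the columns one at a time gives
$$P(J^*)\le\varphi^R(1+2\cdot12^Le^{-BL})^R.\tag{9}$$

*Step 2: the ideal $\Lambda^*$.* Each allowed entry can vary on its own in $\mathcal L$. Hence $\Lambda^*$ contains the ideal $\Lambda_0$ generated by the forms $z\,p^*_{rk}$, where $z$ is passive and allowed for $a_{rk}$.

Call $(r,k)$ *off* if no such $z$ divides $\mu$, and *on* otherwise. The $p^*_{rk}$ involve only active variables. Grading $S/\Lambda_0$ by passive monomials thus gives
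$$P(\Lambda_0)=\mathbb E\,P\big((p^*_{rk}:(r,k)\text{ on})\big)\le P(J^*)\;\mathbb E\,(1-t^{d-1})^{-\#\text{off}},$$
where the inequality is Lemma 3(b).

Each pair is off with probability at most $(1-t)^{w/4}\le e^{-BL/4}$, and each variable affects at most $\rho$ pairs. Since $\rho t^{d-1}=BL(\rho/w)t^{d-2}$, property (3) gives $(1-t^{d-1})^{-\rho}\le e^L$. Finner's inequality now yields
$$P(\Lambda^*)\le P(J^*)(1+e^{L-BL/4})^{dR}.\tag{10}$$
As $R\le e^{dL}$, the lemma follows from (9) and (10) once $B$ is large in terms of $d$. ∎

**Lemma 10** *If $q\notin J^*$ is a form of degree $d-1$, then $P(J^*+(q))\le P(J^*)-e^{-2d^3L}\varphi^R$.*

*Proof.* Reduce $q$ modulo $J^*$, so that its leading monomial $\mu_0$ is standard for $J^*$. No multiple of $\mu_0$ is standard for $J^*+(q)$. Hence
$$P(J^*)-P(J^*+(q))\ge t^{d-1}\Pr[\mu_0\mu\text{ is standard for }J^*].\tag{11}$$

Let $V_0$ be the set of variables of $\mu_0$. For a set $V$ of variables, consider the largest $(V\cup V_0,\emptyset)$-live set. Let $X(V)$ consist of $V_0$ and the variables of those components that meet $V_0$. Then $X(V)$ increases with $V$, so the event $E=\{V\cap X(V)=\emptyset\}$ is decreasing.

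Take for $V$ the variables of $\mu$. If $E$ holds and $\mu$ is standard, then $\mu_0\mu$ is standard. Indeed, by Lemma 6 this can be checked on each component. On components meeting $V_0$, the exponents are those of $\mu_0$. On the others, they are those of $\mu$. By Harris's inequality, the probability in (11) is at least $\Pr[E]\,P(J^*)\ge\Pr[E]\,\varphi^R$.

To bound $\Pr E$, draw $V'$ with density $2t$, and obtain $V$ by keeping each of its elements with probability $1/2$. By Lemma 7(b), $N(V',\emptyset)=0$ with probability at least $1/2$. In that case all live components have fewer than $L$ columns by (4), so $|X(V')|\le d^3L$. Then $V$ avoids $X(V')\supset X(V)$ with probability at least $2^{-d^3L}$.

Thus $t^{d-1}\Pr E\ge e^{-(d-1)L}\,2^{-d^3L-1}\ge e^{-2d^3L}$. ∎

*Proof of Theorem 5.* Lemma 8 gives condition (i) of Proposition 4. Lemmas 9 and 10 give
$$P(\Lambda^*)+P(J^*+(q))\le\varphi^R\big(2+2e^{-3d^3L}-e^{-2d^3L}\big)<2\varphi^R,$$
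which is condition (ii). ∎

## 5. SYMMETRIC TENSORS

Cumulant tensors of linear mixtures have all their factors equal. This case reduces to the previous one.

**Corollary 11** *Let $\mathbf A=[a_1,\dots,a_R]$ be generic in a linear space containing all matrices supported on a $(w,\rho)$-pattern. Assume (2), with a smaller constant depending only on $d$. Then $T=\sum_ra_r^{\otimes d}$ has border rank $R$, and this decomposition is canonical, among symmetric and non-symmetric decompositions alike.*

*Proof.* As before, we may assume $\rho>w$, so that $w/\log n$ is large. Split the rows into $d$ classes, each containing at least $w/(2d)$ allowed positions of every column. A random split fails with probability at most $dRe^{-w/(8d)}<1$.

Restrict the $k$th index of $T$ to class $k$, for every $k$. Theorem 5 applies to this subtensor, so $T$ has border rank $R$.

Let $T=\sum_rb_{r1}\otimes\dots\otimes b_{rd}$ be another decomposition with $R$ terms. By uniqueness for the subtensor, after reordering and scaling, $b_{rk}$ agrees with $a_r$ on class $k$. For fixed $k$, the products of the other $d-1$ restricted columns are linearly independent, since a relation would shorten the decomposition of the subtensor. Restricting every index except the $k$th therefore gives $b_{rk}=a_r$. ∎

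## 6. EXAMPLES

### 6.1. Banded factors

Let $R\ge n\ge w$, and number rows and columns from 0. Let entry $(i,r)$ of each factor be free if $|i-\lfloor rn/R\rfloor|<w$, and zero otherwise. Each column has at least $w$ free entries, and each row at most $4wR/n$. By Theorem 5, the generic banded decomposition is canonical whenever
$$R\le\tfrac c4\,n\,(w/\log n)^{d-2}.$$

Conversely, an entry of $T$ vanishes unless its indices differ pairwise by less than $2w$. So $T$ has at most $n(4w)^{d-2}$ nonzero fibers in the last mode, and no banded decomposition with $R>n(4w)^{d-2}$ is minimal. The range is thus optimal up to a factor $O((\log n)^{d-2})$, for fixed $d$.

### 6.2. Direct sums

Take $k$ tensors of size $m\times m\times m$, where the $i$th is a sum of $R_i\le c\,m^2/\log(km)$ rank-1 terms, all chosen independently and generically. Their direct sum has block-diagonal factors, with $w=m$ and $\rho=\max R_i$. It therefore has rank and border rank $\sum R_i$, and its only minimal decomposition is the blockwise one.

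### 6.3. Three Toeplitz factors

Theorem 5 requires the allowed entries to vary independently. This cannot be dropped. A generic Toeplitz matrix has no zero entry, and the full pattern is covered up to $R=cn^2/\log n$. Yet Toeplitz decompositions cease to be minimal earlier.

**Proposition 12** *Every $n\times n\times n$ tensor with three Toeplitz factors has rank $O(n^{1.953})$, uniformly in $R$.*

The proof uses the exchange of digits from Alon, Moitra and Sudakov [21, §2.2].

*Proof.* Write $T_{ijk}=\sum_{r=1}^Ra_{i-r}b_{j-r}c_{k-r}$. Extend the three sequences by zeros and sum over all integers $r$. This adds at most $2n$ terms, and the result depends only on differences of indices. It is therefore a subtensor of a tensor invariant under simultaneous shifts modulo $Q=256^m$, where $2n\le Q<512n$. In Fourier bases, the latter has the form
$$\sum_{f,g}\lambda_{fg}\,e_f\otimes e_g\otimes e_{-f-g}.$$

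Write $f_i,g_i$ for the digits in base 256, and identify $e_g$ with $\bigotimes_ie_{g_i}$. Expanding $e_{g_i}=e_{f_i}+(e_{g_i}-e_{f_i})$ gives $e_g=\sum_Uv_U(f,g)$, where $U$ is the set of positions at which $e_{f_i}$ is chosen. Let $T_U$ be the corresponding part of the tensor, and $j=|U|$.

Grouping terms by their first two factors gives $\operatorname{rank}T_U\le Q^2256^{-j}$. On the other hand, for $i\notin U$, exchanging $f_i$ and $g_i$ preserves $f+g$ and changes the sign of $v_U$. Also $v_U=0$ if $f_i=g_i$. Grouping by the last two factors thus gives $\operatorname{rank}T_U\le Q^22^{-(m-j)}$.

Take the geometric mean of these bounds and sum over $U$. The rank is at most $Q^2(1/16+1/\sqrt2)^m\le Q^{1.953}$. ∎

## 7. CONCLUDING REMARKS

Under condition (2), a generic sparse decomposition is the canonical one, so the tensor determines its terms even when the zero patterns are unknown. The same holds for almost all real factors with these patterns, since a proper algebraic subset has measure zero. The constant $c$ has not been optimized, and the proof gives no efficient algorithm. We do not know whether the logarithm in (2) can be removed, or at which length Toeplitz decompositions first stop being minimal.
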